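\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{The Inverse Problem for Responsive Distributions\\
of One-Dimensional G-normal Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a one-dimensional $G$-normal random variable $X\sim\cN(0,[a,b])$, $0<a<b$, and a measurement $\phi$, the responsive distribution of Pei, Peng, Yue and Zheng is the terminal law that attains the supremum in
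\[
\EE[\phi(X)]=\sup_{a\le\sigma_t^2\le b}E\Big[\phi\Big(\int_0^1\sigma_t\,dW_t\Big)\Big].
\]
We ask which laws arise in this way. Let $\mu$ be a centered non-Gaussian law with a positive continuous density, whose tails are Gaussian in the sense that its Stein kernel tends to some $v\in(0,\infty)$ at infinity. Finite mixtures of nondegenerate normal laws have such tails. We prove that there is exactly one $K>1$ for which $\mu$ is the responsive distribution of $\cN(0,[v/K,vK])$ under a continuous, non-affine, possibly unbounded measurement. Among continuous martingales leading from $0$ to $\mu$, exactly one in law minimizes $\|\log(\sigma^2/v)\|_\infty$, and it is a diffusion whose volatility takes only two values. This is a martingale counterpart of the Teichm\"uller--Strebel theorem on extremal quasiconformal maps.

More generally, consider an attainable law with a positive continuous density whose Stein kernel has all its limit points at infinity in $(a,b)$. We show that four properties are equivalent: the law is responsive; it is an extreme attainable law; only one martingale law attains it; no smaller variance interval attains it. The proofs construct the measurement by a compactness argument and establish unique continuation for the one-dimensional $G$-heat equation under Gaussian growth. Uniqueness of the extremal martingale is also proved for a class of pairs of heavy-tailed marginals.
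\end{abstract}

\section{Introduction}

Peng's theory of $G$-expectation \cite{Peng} replaces a single probabilistic model by a family of models whose volatility is only known to lie in an interval. It contains the uncertain volatility model of mathematical finance \cite{ALP}, and its central limit theorem leads to the $G$-normal distribution $\cN(0,[\underline\sigma^2,\overline\sigma^2])$.

Write $a=\underline\sigma^2>0$ and $b=\overline\sigma^2$. Let $\cM(a,b)$ be the set of laws of continuous martingales $(X_t)_{0\le t\le1}$ with
\[
X_0=0,\qquad d\langle X\rangle_t=\alpha_t\,dt,\qquad a\le\alpha_t\le b .
\]
Let $\cP(a,b)$ be the set of the corresponding laws of $X_1$, which we call \emph{attainable}. A $G$-normal variable $X\sim\cN(0,[a,b])$ satisfies \cite{DHP,DNS}
\begin{equation}\label{eq:rep}
\EE[\phi(X)]=\sup_{\nu\in\cP(a,b)}\nu(\phi),\qquad \nu(\phi):=\int\phi\,d\nu .
\end{equation}
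For unbounded $\phi$ we take \eqref{eq:rep} as the definition, with the usual convention \cite{NvH} that $\nu(\phi)=-\infty$ if $\phi^-\notin L^1(\nu)$. The Bellman equation of this control problem is the backward $G$-heat equation
\begin{equation}\label{eq:G}
u_t+G(u_{xx})=0\quad\text{in }(0,1)\times\R,\qquad G(r)=\tfrac12(br^+-ar^-),
\end{equation}
with $u(1,\cdot)=\phi$. The associated feedback diffusion is
\begin{equation}\label{eq:SDE}
dX_t^*=\sigma^*(t,X^*_t)\,dW_t,\qquad
\sigma^*(t,x)^2=\begin{cases}b,&u_{xx}(t,x)\ge0,\\ a,&u_{xx}(t,x)<0.\end{cases}
\end{equation}

Pei, Peng, Yue and Zheng \cite{PPYZ} proposed to regard the law of $X_1^*$, with $X_0^*=0$, as the distribution that $X$ displays under the measurement $\phi$. They called it the responsive distribution and computed it with a pair of trinomial trees. Their definition is stated for bounded $\phi$, and their examples include polynomials. We use the following form, in which no growth restriction is imposed.

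\begin{definition}[Responsive distribution]\label{def:resp}
Let $0<a<b$. A law $\mu\in\cP(a,b)$ is \emph{responsive for $[a,b]$} if $\EE[\phi(X)]=\mu(\phi)$ for some continuous non-affine $\phi\in L^1(\mu)$.
\end{definition}

Affine functions are excluded because every attainable law maximizes them. The laws shown below to be responsive are terminal laws of \eqref{eq:SDE}, as in \cite{PPYZ}.

Convex and concave measurements produce $\cN(0,b)$ and $\cN(0,a)$, while other measurements produce the strongly non-Gaussian shapes computed in \cite{PPYZ}. This raises the inverse problem: \emph{which distributions can a $G$-normal variable display?} In financial terms, one asks whether the prices of all calls of one maturity come from a single worst-case scenario of an uncertain volatility model, and if so, for which volatility interval.

For finitely many prices, such a calibration is the Lagrangian uncertain volatility model of Avellaneda and Par\'as \cite{AP}, where the dual problem is finite-dimensional. For a prescribed law, Tan and Touzi \cite{TT} proved a general duality theorem, and Ankirchner and Strack \cite{AS} studied the related problem of embedding in bounded time. Distinguished processes with given marginals have been selected by strictly convex integral costs; see \cite{HT,BBHK} and, for a recent dual attainment theorem, \cite{HLMPT}. A hard constraint on the volatility presents two different obstacles. First, a supporting measurement need not exist for general reasons, since separating functions may oscillate ever faster or escape to infinity. Second, there is no strict convexity: optimality says nothing about the volatility on $\{u_{xx}=0\}$.

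We overcome both obstacles for centered laws $\mu$ with a positive continuous density $f$, under a condition at infinity on the Stein kernel
\begin{equation}\label{eq:tau}
\tau(x)=\frac1{f(x)}\int_x^\infty yf(y)\,dy .
\end{equation}
Suppose that $\tau(x)\to v\in(0,\infty)$ as $|x|\to\infty$ and that $\mu$ is not Gaussian. Theorem \ref{thm:main} states that $\mu$ is responsive for exactly one interval of the form $[v/K,vK]$. No smallness is required, and the shape of $f$ on bounded sets is arbitrary. The diffusion \eqref{eq:SDE} is then the unique martingale from $0$ to $\mu$ that minimizes $\|\log(\alpha/v)\|_\infty$. This follows from Theorem \ref{thm:char}, which applies whenever the limit points of $\tau$ at infinity lie in $(a,b)$. In that class it identifies the responsive laws with the extreme points of $\cP(a,b)$, with the laws attained by only one martingale, and with the laws for which $[a,b]$ is minimal.

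The statement is modelled on the theory of extremal quasiconformal maps. Strebel's frame mapping theorem \cite{Strebel} says that if boundary values admit an extension whose dilatation near the boundary is below the extremal one, then the extremal map is unique and of Teichm\"uller type. Here the interval $[a,b]$ plays the role of the dilatation, $u_{xx}$ that of the quadratic differential, and the condition on $\tau$ that of the frame. To construct the measurement we use the nonlinear Ornstein--Uhlenbeck interpolation of Hu, Peng and Song \cite{HPS} and Song \cite{Song}.

For uniqueness we prove that $\{u_{xx}=0\}$ is a null set. The unique continuation theorems for fully nonlinear equations in \cite{ArS,SUC} proceed by linearization, and the linearization of \eqref{eq:G} has a discontinuous coefficient. We work instead in self-similar variables, as Poon \cite{Poon} did for linear equations, and replace the quadratic energy by a Lyapunov functional of the type introduced by Zelenyak \cite{Zel}; see \cite{LF} for its fully nonlinear version.

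The paper proceeds as follows. Section \ref{sec:2} collects the standard tools and proves a separation lemma. Section \ref{sec:3} treats unique continuation and uniqueness of the optimal law. Section \ref{sec:4} contains the main theorems, and Section \ref{sec:5} gives examples and consequences for sampling. Section \ref{sec:6} concludes. The longer proofs are in the appendix.

\section{Attainable Laws and the Stein Kernel}\label{sec:2}

This section first lists the known results that we use. It then shows that a law which is not attainable can be separated from $\cP(a,b)$ by a function that satisfies an additional inequality for its second derivative.

\subsection{Standard tools}

Put $Q_r(t,x)=[t,t+r^2]\times[x-r,x+r]$. H\"older seminorms refer to the distance $|t-t'|^{1/2}+|x-x'|$. The letter $C$ denotes constants that may change from line to line.

\begin{enumerate}
\item[(P1)] The sets $\cM(a,b)$ and $\cP(a,b)$ are convex and weakly compact (see \cite{DNS}). Under every $P\in\cM(a,b)$, the exponential martingale inequality gives
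\begin{equation}\label{eq:subG}
P\Big(\sup_{s\le r\le t}|X_r-X_s|\ge R\,\Big|\,\mathcal F_s\Big)\le2e^{-R^2/(2b(t-s))}.
\end{equation}

\item[(P2)] For bounded continuous $\phi$, the function $u(t,x)=\EE[\phi(x+\sqrt{1-t}\,X)]$ is the unique bounded continuous solution of \eqref{eq:G} with $u(1,\cdot)=\phi$. It is defined and classical for all $t<1$ \cite{Peng}. Adding an affine function to $\phi$ adds the same function to $u$.

\item[(P3)] If $w$ is a classical solution of $w_t+\frac12\alpha(t,x)w_{xx}=0$ on $Q_r$, with $\alpha$ measurable and $a\le\alpha\le b$, then
\begin{equation}\label{eq:locmax}
\sup_{Q_{r/2}}|w|\le Cr^{-3}\iint_{Q_r}|w| .
\end{equation}
This applies to solutions of \eqref{eq:G} and to their differences. Moreover, a classical solution of \eqref{eq:G} on $Q_r$ satisfies
\begin{equation}\label{eq:int}
\sup_{Q_{r/2}}\big(r|u_x|+r^2|u_{xx}|\big)+r^{2+\kappa}[u_{xx}]_{\kappa;Q_{r/2}}\le C\sup_{Q_r}|u| .
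\end{equation}
Here $C$ and $\kappa\in(0,1)$ depend only on a positive lower bound for $a$ and an upper bound for $b$ \cite{Kry87,Lieb}.

\item[(P4)] A continuous martingale with $a\le\alpha_t\le b$ almost surely spends zero time in any Lebesgue-null Borel subset of $(0,1)\times\R$ \cite[Chapter 2]{Kry80}. If $\sigma(t,x)$ is Borel and $a\le\sigma^2\le b$, then the one-dimensional equation $dX_t=\sigma(t,X_t)\,dW_t$ has a weak solution, unique in law, for every initial law \cite[Exercise 7.3.3]{SV}.
\end{enumerate}

We often use self-similar variables. If $u$ solves \eqref{eq:G}, then $U(\theta,y)=u(e^{-\theta},e^{-\theta/2}y)$ solves
\begin{equation}\label{eq:OU}
U_\theta=G(U_{yy})-\tfrac12yU_y,\qquad\theta>0 .
\end{equation}

\subsection{Separation by a function with controlled curvature}

\begin{assumption}[Regular law]\label{ass:reg}
The law $\mu$ has mean zero and a positive continuous density $f$ on $\R$. Its Stein kernel \eqref{eq:tau} satisfies
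\[
0<\tau_-:=\liminf_{|x|\to\infty}\tau(x)\le\tau_+:=\limsup_{|x|\to\infty}\tau(x)<\infty .
\]
\end{assumption}

The kernel of $\cN(0,v)$ is the constant $v$. Since $\mu$ is centered, $(\tau f)(x)=\int_{-\infty}^x|y|f(y)\,dy$ for $x\le0$. Thus $\tau$ is positive and continuous, and it lies between two positive constants. The identity $(\tau f)'=-xf$ has two consequences. Integration by parts gives
\begin{equation}\label{eq:stein}
\int x\psi'\,d\mu=\int\tau\psi''\,d\mu\qquad\text{if $\psi\in C^2$ and $\psi',\psi''$ are bounded.}
\end{equation}
Also $(\tau f)(x)=(\tau f)(0)\exp(-\int_0^xy/\tau(y)\,dy)$, so that
\begin{equation}\label{eq:flow}
1/f(x)\le C_c\,e^{x^2/(2c)}\qquad\text{for every }c\in(0,\tau_-).
\end{equation}

\begin{lemma}[Separation]\label{lem:sep}
Let $\mu$ satisfy Assumption \ref{ass:reg}, and suppose that $\mu\notin\cP(a,b)$. Then there is $\psi\in C_b^2(\R)$ such that
\begin{equation}\label{eq:sep}
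\EE[\psi(X)]<\mu(\psi)\qquad\text{and}\qquad\int\big[G(\psi'')-\tfrac12\tau\psi''\big]\,d\mu<0 .
\end{equation}
Consequently, $\mu\in\cP(a,b)$ whenever $a\le\tau\le b$ on $\R$.
\end{lemma}

\begin{proof}
By (P1) and the Hahn--Banach theorem there is $\chi\in C_c^\infty(\R)$ with $\mu(\chi)>\EE[\chi(X)]$. Let $u$ be the solution with terminal value $\chi$, let $U$ be its self-similar form, and put $g(\theta)=\mu(U(\theta,\cdot))$. The function $g$ is continuous, $g(0)>u(0,0)$, and $g(\theta)\to u(0,0)$ as $\theta\to\infty$. By \eqref{eq:int}, $U_y$ and $U_{yy}$ are bounded in $y$, locally uniformly in $\theta>0$. Hence \eqref{eq:OU} and \eqref{eq:stein} give
\begin{equation}\label{eq:gprime}
g'(\theta)=\int\big[G(U_{yy})-\tfrac12\tau U_{yy}\big]\,d\mu .
\end{equation}
Apply the mean value theorem between $0$ and the first time at which $g$ equals $\frac12(g(0)+u(0,0))$. We obtain $\theta_*>0$ with $g(\theta_*)>u(0,0)$ and $g'(\theta_*)<0$. Take $\psi=U(\theta_*,\cdot)$. The solution with terminal value $\psi$ is $u(e^{-\theta_*}t,e^{-\theta_*/2}x)$, so $\EE[\psi(X)]=u(0,0)$. This proves \eqref{eq:sep}. If $a\le\tau\le b$, the integrand in \eqref{eq:sep} is nonnegative, so no such $\psi$ exists.
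\end{proof}

The last assertion corresponds to the self-similar diffusion with local variance $\tau(x/\sqrt t)$ of Madan and Yor \cite{MY}.

\section{Unique Continuation for the G-heat Equation}\label{sec:3}

In this section $0<a<b$ are fixed. We show that the switching set of a non-affine solution is negligible, and deduce that the optimal martingale is unique. Solutions are allowed to grow like $e^{Cx^2}$, as the measurements of Section \ref{sec:4} require.

\subsection{The switching set}

\begin{lemma}[Weighted estimate]\label{lem:carl}
Let $V\in C^{1,2}([0,\infty)\times\R)$ solve \eqref{eq:OU}, with $|V|+|V_y|+|V_{yy}|\le Ce^{y^2/(8b)}$. Put
\[
I(\theta)=\int\big(V^2+V_y^2\big)(\theta,y)\,e^{-y^2/(2b)}\,dy .
\]
Then, for all $\lambda\ge1$ and $\Theta>0$,
\begin{equation}\label{eq:carl}
\int_0^\Theta\!\!\int e^{2\lambda\theta}(V_\theta+\lambda V)^2e^{-y^2/(2a)}\,dy\,d\theta
\le C_{a,b}\,\lambda\big(I(0)+e^{2\lambda\Theta}I(\Theta)\big).
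\end{equation}
In particular, if $I(\theta)=O(e^{-N\theta})$ for every $N$, then $V\equiv0$.
\end{lemma}

See Appendix \ref{app:carl} for the proof.

\begin{theorem}[Unique continuation]\label{thm:uc}
Let $u$ be a classical solution of \eqref{eq:G}. Assume that for each compact $J\subset(0,1)$ there is $C$ with $|u|\le Ce^{Cx^2}$ on $J\times\R$. Then either $u$ is an affine function of $x$ alone, or $Z=\{u_{xx}=0\}$ has Lebesgue measure zero.
\end{theorem}

\begin{proof}
Suppose that $Z$ has positive measure.

\emph{Step 1: a point of infinite vanishing order.}
By the Lebesgue density theorem for the parabolic distance, there is $(t_0,x_0)$ such that $|Z\cap Q_r|/|Q_r|\to1$, where $Q_r=Q_r(t_0,x_0)$. After a translation and the subtraction of an affine function, $x_0=0$ and $u(t_0,0)=u_x(t_0,0)=0$. Put $M(r)=\sup_{Q_r}|u_{xx}|$. Since $|u_t|\le\frac b2|u_{xx}|$, we have $\sup_{Q_r}|u|\le Cr^2M(r)$. Then \eqref{eq:int} gives
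\[
[u_{xx}]_{\kappa;Q_{r/2}}\le Cr^{-\kappa}M(r).
\]
Every point of $Q_{r/2}$ is within distance $o(r)$ of $Z\cap Q_{r/2}$. Hence $M(r/2)\le o(1)M(r)$, and $M(r)=O(r^N)$ for every $N$. Using \eqref{eq:int} again, we find that the following holds for $s=t_0$:
\begin{equation}\label{eq:flat}
\sup_{Q_r(s,0)}\big(|u|+|u_x|\big)=O(r^N)\quad\text{as }r\downarrow0,\quad\text{for every }N .
\end{equation}

\emph{Step 2: later times.}
Fix $t_1\in(t_0,1)$. By \eqref{eq:int}, $|u|+|u_x|+|u_{xx}|\le C_1e^{C_1x^2}$ on $[t_0,t_1]\times\R$. Suppose that \eqref{eq:flat} holds at some $s\in[t_0,t_1)$. Set
\[
\delta=\min\Big\{\frac1{8bC_1},\,t_1-s\Big\},\qquad
V(\theta,y)=u\big(s+\delta e^{-\theta},\sqrt\delta\,e^{-\theta/2}y\big).
\]
Then $V$ solves \eqref{eq:OU} and has the growth required in Lemma \ref{lem:carl}. The region $|y|\le e^{\theta/4}$ contributes $O(e^{-N\theta})$ to $I(\theta)$ for every $N$, by \eqref{eq:flat} with $r=e^{-\theta/4}$. The remaining region contributes at most $C\int_{|y|>e^{\theta/4}}e^{-y^2/(4b)}dy$. Therefore $V\equiv0$, that is, $u=0$ on $[s,s+\delta]\times\R$. In particular \eqref{eq:flat} holds at $s+\delta/2$. Finitely many repetitions reach $t_1$. Hence $u=0$ on $[t_0,1)\times\R$.

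\emph{Step 3: earlier times.}
This is the usual uniqueness for the Cauchy problem. Both $u$ and $-u$ solve $w_t+\frac12(\sigma^*)^2w_{xx}=0$. The function $\Gamma=(t-s)^{-1/2}e^{x^2/(2b(t-s))}$ is a supersolution, and it grows faster than $u$ on $(s,t_0]\times\R$ if $t_0-s$ is small. The maximum principle gives $|u|\le\varepsilon\Gamma$ there for all $\varepsilon>0$. The step length is bounded below on compact time intervals, so $u\equiv0$.
\end{proof}

\subsection{Uniqueness of the optimal law}

The solutions constructed later are not known to be continuous up to $t=0$. The verification argument therefore uses only their behavior inside parabolas.

\begin{lemma}[Verification]\label{lem:ver}
Let $u\in C((0,1]\times\R)$ be a classical solution of \eqref{eq:G}, and put $\phi=u(1,\cdot)$. Assume that $|u|\le C_se^{C_sx^2}$ on $[s,1]\times\R$ for each $s>0$, and that for some $u_0\in\R$
\begin{equation}\label{eq:start}
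\limsup_{t\downarrow0}\ \sup_{|x|\le R\sqrt t}u(t,x)\le u_0\qquad\text{for every }R>0 .
\end{equation}
Then every $P\in\cM(a,b)$ with $E_P[\phi^-(X_1)]<\infty$ satisfies
\begin{equation}\label{eq:ver}
E_P[\phi(X_1)]+E_P\int_0^1\big[G(u_{xx})-\tfrac12\alpha_tu_{xx}\big](t,X_t)\,dt\le u_0 .
\end{equation}
\end{lemma}

See Appendix \ref{app:ver} for the proof.

\begin{proposition}\label{prop:uniq}
In Lemma \ref{lem:ver}, assume that $\phi$ is not affine. Then $\EE[\phi(X)]\le u_0$. If $P\in\cM(a,b)$ satisfies $E_P[\phi(X_1)]=u_0$, then $P$ is the law of the solution of \eqref{eq:SDE} started at $0$.
\end{proposition}

\begin{proof}
The integrand in \eqref{eq:ver} is nonnegative, which gives the inequality. In the case of equality the integrand vanishes $dt\otimes dP$-almost everywhere. Thus $\alpha_t=\sigma^*(t,X_t)^2$ whenever $u_{xx}(t,X_t)\ne0$. By Theorem \ref{thm:uc} and (P4), this covers almost all times. Weak uniqueness in (P4) identifies $P$.
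\end{proof}

By (P2), the proposition applies to every bounded continuous nonconstant $\phi$, with $u_0=u(0,0)$. Such a measurement therefore has exactly one maximizing law $\mu_\phi$, which is the responsive distribution of \cite{PPYZ}.

\section{Characterization of the Responsive Distribution}\label{sec:4}

We now turn to the inverse problem. The main step is to produce a measurement for an attainable law that stops being attainable under arbitrarily small changes of its density or of the interval.

\subsection{Construction of the measurement}

\begin{proposition}[Existence of a measurement]\label{prop:exist}
Let $\mu\in\cP(a,b)$ satisfy Assumption \ref{ass:reg}, with $0<a<\tau_-\le\tau_+<b$. Suppose that there are $\eta\in C_c^\infty(\R)$, possibly zero, and real sequences $\varepsilon_n\to0$, $a_n\to a$, $b_n\to b$ such that
\begin{equation}\label{eq:H}
\mu_n:=\mu+\varepsilon_n\eta''\,dx\notin\cP(a_n,b_n)\qquad\text{for all }n .
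\end{equation}
Then there is a non-affine $\phi\in L^1(\mu)$ which is a difference of two convex functions and satisfies $\int f\,d|\phi''|<\infty$. It is the terminal value of a classical solution $u\in C((0,1]\times\R)$ of \eqref{eq:G} such that $|u(t,x)|\le Ce^{Cx^2/t}$ and \eqref{eq:start} holds with $u_0=\mu(\phi)$.
\end{proposition}

The measurement is a limit of the functions $\psi_n$ of Lemma \ref{lem:sep}, normalized by $\mu(|\psi_n''|)=1$. The second inequality in \eqref{eq:sep} prevents this limit from being affine. The complete proof is in Appendix \ref{app:exist}.

\subsection{The main theorems}

\begin{theorem}[Characterization]\label{thm:char}
Let $\mu\in\cP(a,b)$ satisfy Assumption \ref{ass:reg}, with $0<a<\tau_-\le\tau_+<b$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mu$ is responsive for $[a,b]$.
\item[(ii)] $\mu$ is an extreme point of $\cP(a,b)$.
\item[(iii)] Exactly one $P\in\cM(a,b)$ has terminal law $\mu$.
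\item[(iv)] $\mu\notin\cP(a',b')$ for every interval $[a',b']\subsetneq[a,b]$.
\item[(v)] $\mu\notin\cP(a',b')$ for every interval $[a',b']\subset(a,b)$.
\end{enumerate}
If these hold, there are $\phi$ and $u$ as in Proposition \ref{prop:exist}. For this measurement, $\mu$ is the only maximizer in \eqref{eq:rep}, and the law in (iii) is that of the diffusion \eqref{eq:SDE} started at $0$.
\end{theorem}

\begin{proof}
We show that each statement is equivalent to the existence of data satisfying \eqref{eq:H}.

Assume \eqref{eq:H}, and take $\phi$ and $u$ from Proposition \ref{prop:exist}. Apply Proposition \ref{prop:uniq} with $u_0=\mu(\phi)$. Since $\mu$ is attainable, $\EE[\phi(X)]=\mu(\phi)$, and the law $P^*$ of \eqref{eq:SDE} is the only optimal element of $\cM(a,b)$. This proves (i), (iii) and the final assertions. If $\mu=\frac12(\nu_1+\nu_2)$ with $\nu_j\in\cP(a,b)$, then $\phi\in L^1(\nu_j)$ and both laws are maximizers. Hence $\nu_1=\nu_2=\mu$, which is (ii).

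Suppose next that $\mu\in\cP(a',b')$ with $[a',b']\subsetneq[a,b]$. By (iii), $P^*\in\cM(a',b')$. Under $P^*$ we have $\alpha_t\in\{a,b\}$, and $[a',b']$ contains at most one of these values. So $\mu$ is $\cN(0,a)$ or $\cN(0,b)$, contrary to $a<\tau_-\le\tau_+<b$. This proves (iv), and (iv) implies (v).

Conversely, (v) gives \eqref{eq:H} with $\eta=0$, $a_n\downarrow a$ and $b_n\uparrow b$. If (i) holds for a measurement $\phi$, then $\int\phi\eta''\,dx>0$ for some $\eta\in C_c^\infty(\R)$, because $\phi$ is not affine. Maximality shows that $\mu+\varepsilon\eta''dx\notin\cP(a,b)$ for all $\varepsilon>0$, which gives \eqref{eq:H}. If (ii) holds, fix any $\eta\ne0$. For each $n$, at least one of $\mu\pm n^{-1}\eta''dx$ is not attainable, which again gives \eqref{eq:H}.

It remains to show that (iii) implies (v). Suppose that a martingale with $\alpha_t\in[a',b']\subset(a,b)$ has terminal law $\mu$. For small $\varepsilon>0$, the process $X_{t+\varepsilon t(1-t)}$ has its law in $\cM(a,b)$ and has the same terminal value. Its variance at $t=\frac12$ is strictly larger, so (iii) fails.
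\end{proof}

For the law $P$ of a continuous martingale with $d\langle X\rangle_t=\alpha_t\,dt$, define the \emph{volatility distortion} relative to $v>0$ by
\[
\mathcal D_v(P)=\big\|\log(\alpha/v)\big\|_{L^\infty(dt\otimes dP)} .
\]
Set $\mathcal D_v(P)=\infty$ if $\langle X\rangle$ is not absolutely continuous.

\begin{theorem}[Solution of the inverse problem]\label{thm:main}
Let $\mu$ be a centered non-Gaussian law with a positive continuous density, and assume that $\tau(x)\to v\in(0,\infty)$ as $|x|\to\infty$.
\begin{enumerate}
\item[(a)] There is exactly one $K>1$ such that $\mu$ is responsive for $[v/K,vK]$.
\item[(b)] Among the laws of continuous martingales with $X_0=0$ and $X_1\sim\mu$, the minimum of $\mathcal D_v$ is $\log K$, and exactly one law attains it.
\item[(c)] This law is that of the diffusion \eqref{eq:SDE} with $[a,b]=[v/K,vK]$, for a solution $u$ as in Proposition \ref{prop:exist}. In particular, its local variance takes only the values $v/K$ and $vK$.
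\end{enumerate}
\end{theorem}

\begin{proof}
For $k\ge1$, let $\mathcal A_k$ be the set of $P\in\cM(v/k,vk)$ with terminal law $\mu$. These sets are compact and increase with $k$, and $\mathcal A_k=\bigcap_{k'>k}\mathcal A_{k'}$. By Lemma \ref{lem:sep} they are nonempty for large $k$. Hence there is a smallest $K\ge1$ with $\mathcal A_K\ne\emptyset$, and $\log K$ is the minimum of $\mathcal D_v$. Since $\mu$ is not Gaussian, $K>1$. For $k<K$ the law $\mu$ is not attainable with the interval $[v/k,vk]$. Condition (v) of Theorem \ref{thm:char} holds for $k=K$ and fails for $k>K$. All three assertions now follow from that theorem.
\end{proof}

\begin{remark}
Some tail condition is unavoidable, since attainable laws are sub-Gaussian by \eqref{eq:subG}. The particular family $[v/k,vk]$ is not essential. The proof of (a) applies to any family whose endpoints move continuously and strictly monotonically from $v$ to $0$ and to $\infty$.
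\end{remark}

\subsection{Random initial states}

The extremal martingale remains unique when the initial state is random and the two marginals have comparable, slowly decaying densities.

\begin{theorem}[Two marginals]\label{thm:two}
Let $\mu_0,\mu_1$ be laws with the same finite mean and positive continuous densities $f_0,f_1$. Put $D(x)=\int(y-x)^+(f_1-f_0)(y)\,dy$. Assume that $D>0$ on $\R$ and that
\[
\sup_{|x-y|\le1}\frac{f_1(x)}{f_1(y)}<\infty,\qquad
\lim_{|x|\to\infty}\frac{f_0(x)}{f_1(x)}=1,\qquad
\lim_{|x|\to\infty}\frac{2D(x)}{f_1(x)}=v\in(0,\infty).
\]
Among the laws of continuous martingales with $X_0\sim\mu_0$ and $X_1\sim\mu_1$, the functional $\mathcal D_v$ has a finite minimum $\log K$, attained by exactly one law. If $K>1$, this law solves \eqref{eq:SDE} with $[a,b]=[v/K,vK]$ for some classical solution $u$ of \eqref{eq:G}.
\end{theorem}

The proof is in Appendix \ref{app:two}. No terminal value of $u$ is asserted in this theorem.

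\section{Examples and Sampling}\label{sec:5}

We give explicit families covered by the theorems. We then consider bounded measurements and the approximation of the extremal martingale by trees.

\subsection{Examples}

If $f\in C^1$ is positive and $f'(x)/(xf(x))\to-1/v$ as $|x|\to\infty$, then $\tau\to v$ by l'H\^opital's rule. Theorem \ref{thm:main} therefore applies to every centered non-Gaussian law of the following types.
\begin{enumerate}
\item A finite mixture of nondegenerate normal laws. Here $v$ is the largest variance of a component.
\item The density of $\cN(0,v)$ multiplied by a positive polynomial.
\item The law of $\xi+\sqrt v\,\zeta$, where $\xi$ is bounded and $\zeta$ is an independent standard normal variable. Here $f'/f=-x/v+O(1)$.
\end{enumerate}
In particular, every bounded centered nonconstant random variable acquires a responsive law after the addition of an arbitrarily small Gaussian noise.

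Theorem \ref{thm:two} applies when $\mu_0$ is a Student law with finite mean and $\mu_1=\mu_0*\nu$, where $\nu$ is centered and compactly supported with variance $v>0$. Indeed, $D$ is then the convolution of $f_0$ with a nonnegative compactly supported function of integral $v/2$.

\subsection{Bounded measurements}

If exact equality of laws is relaxed, bounded measurements suffice and no regularity is needed.

\begin{proposition}\label{prop:dense}
Let $0<a<b$. The laws $\mu_\phi$ with $\phi\in C_0(\R)\setminus\{0\}$ are dense in $\cP(a,b)$ in total variation.
\end{proposition}

\begin{proof}
The functional $\Phi(\phi)=\EE[\phi(X)]$ is convex and continuous on $C_0(\R)$. It is the support function of the weak$^*$ compact convex set $\cP(a,b)$. By Section \ref{sec:3}, its subdifferential at $\phi\ne0$ is $\{\mu_\phi\}$. Let $\mu\in\cP(a,b)$ and $0<\varepsilon<1$. By \eqref{eq:subG}, a nonnegative bump $\phi_0$ of height one placed far from the origin satisfies $\Phi(\phi_0)\le\varepsilon^2$. Thus $\mu$ is an $\varepsilon^2$-subgradient at $\phi_0$. The Br\o ndsted--Rockafellar theorem \cite{BR} then provides a point $\phi$ within $\varepsilon$ of $\phi_0$ that has a subgradient within $\varepsilon$ of $\mu$ in norm. Since $\phi\ne0$, this subgradient is $\mu_\phi$.
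\end{proof}

\begin{remark}
Fabes and Kenig \cite{FK} constructed a uniformly elliptic one-dimensional diffusion without drift whose law at a fixed time is singular. If $[a,b]$ contains the range of its local variance, Proposition \ref{prop:dense} gives bounded continuous measurements for which the singular part of $\mu_\phi$ has mass arbitrarily close to one. So a responsive distribution need not have a density.
\end{remark}

\subsection{Sampling by a forward trinomial tree}

The extremal martingale can be approximated without knowing $\phi$. Take $\Delta t=1/N$ and $h^2=2b\Delta t$. Consider the trees of \cite{PPYZ}, which start at $0$ and move from node $(n,i)$ by $h$ or $-h$ with probability $(\sigma_i^n)^2\Delta t/(2h^2)$ each, where $a\le(\sigma_i^n)^2\le b$. In terms of the node probabilities $p_i^n$ and of $r_i^n=(\sigma_i^n)^2p_i^n$, they are described by the linear constraints
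\[
p_i^{n+1}=p_i^n+\frac{\Delta t}{2h^2}\big(r_{i+1}^n-2r_i^n+r_{i-1}^n\big),\qquad ap_i^n\le r_i^n\le bp_i^n .
\]
Their terminal laws therefore form a compact convex set.

\begin{proposition}
Let $\mu$ satisfy the hypotheses and the equivalent conditions of Theorem \ref{thm:char}. For each $N$, choose a tree whose terminal law is closest to $\mu$ in the bounded Lipschitz distance. Then the linearly interpolated chains converge in law in $C([0,1])$ to the diffusion \eqref{eq:SDE}.
\end{proposition}

\begin{proof}
Let $\EE_N[\chi]$ be the largest expectation of $\chi$ over these trees. By the minimax theorem, the minimal distance is $\sup_\chi(\mu(\chi)-\EE_N[\chi])$, where $\chi$ ranges over the bounded Lipschitz unit ball. The backward tree converges, that is, $\EE_N[\chi]\to\EE[\chi(X)]$ \cite[Theorem 3.1]{PPYZ}. The convergence is uniform on this ball by the Arzel\`a--Ascoli theorem, since all variances are at most $b$. As $\mu(\chi)\le\EE[\chi(X)]$, the minimal distance tends to zero.

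Burkholder's inequality gives $E|X_t-X_s|^4\le C|t-s|^2$ for the interpolated chains, so they are tight. Under every limit law, $X_t$ is a martingale and $X_t^2-at$, $bt-X_t^2$ are submartingales. Such a law belongs to $\cM(a,b)$ and has terminal law $\mu$. Theorem \ref{thm:char} identifies it.
\end{proof}

\section{Conclusions}\label{sec:6}

Every centered non-Gaussian law with a positive continuous density, whose Stein kernel has a positive finite limit at infinity, is a responsive distribution of a $G$-normal variable. The law determines the variance interval within the family $[v/K,vK]$, and it determines the entire law of the optimally controlled process. That process is a canonical martingale with the prescribed terminal law: it is the unique one of least volatility distortion, and it uses two volatility levels.

Several questions remain open. We have not shown that the measurement is unique up to positive multiples and affine terms, nor that it can be chosen bounded. Theorem \ref{thm:char} does not cover densities that vanish or jump. Finally, the Lyapunov functional behind Theorem \ref{thm:uc} is specific to one space dimension.

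\begin{thebibliography}{99}\small
\bibitem{AS} S. Ankirchner and P. Strack. Skorokhod embeddings in bounded time. \emph{Stoch. Dyn.}, 11:215--226, 2011.
\bibitem{ArS} S. N. Armstrong and L. Silvestre. Unique continuation for fully nonlinear elliptic equations. \emph{Math. Res. Lett.}, 18:921--926, 2011.
\bibitem{ALP} M. Avellaneda, A. Levy, and A. Par\'as. Pricing and hedging derivative securities in markets with uncertain volatilities. \emph{Appl. Math. Finance}, 2:73--88, 1995.
\bibitem{AP} M. Avellaneda and A. Par\'as. Managing the volatility risk of portfolios of derivative securities: the Lagrangian uncertain volatility model. \emph{Appl. Math. Finance}, 3:21--52, 1996.
\bibitem{BBHK} J. Backhoff-Veraguas, M. Beiglb\"ock, M. Huesmann, and S. K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.}, 48:2258--2289, 2020.
\bibitem{BR} A. Br\o ndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. \emph{Proc. Amer. Math. Soc.}, 16:605--611, 1965.
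\bibitem{DHP} L. Denis, M. Hu, and S. Peng. Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths. \emph{Potential Anal.}, 34:139--161, 2011.
\bibitem{DNS} Y. Dolinsky, M. Nutz, and H. M. Soner. Weak approximation of $G$-expectations. \emph{Stochastic Process. Appl.}, 122:664--675, 2012.
\bibitem{FK} E. B. Fabes and C. E. Kenig. Examples of singular parabolic measures and singular transition probability densities. \emph{Duke Math. J.}, 48:845--856, 1981.
\bibitem{HLMPT} P. Henry-Labord\`ere, G. Loeper, O. Mazhar, H. Pham, and N. Touzi. Bridging Schr\"odinger and Bass: a semimartingale optimal transport problem with diffusion control. arXiv:2603.27712, 2026.
\bibitem{HPS} M. Hu, S. Peng, and Y. Song. Stein type characterization for $G$-normal distributions. \emph{Electron. Commun. Probab.}, 22, no.~24, 2017.
\bibitem{HT} M. Huesmann and D. Trevisan. A Benamou--Brenier formulation of martingale optimal transport. \emph{Bernoulli}, 25:2729--2757, 2019.
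\bibitem{Kry80} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{Kry87} N. V. Krylov. \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}. Reidel, 1987.
\bibitem{LF} P. Lappicy and B. Fiedler. A Lyapunov function for fully nonlinear parabolic equations in one spatial variable. \emph{S\~ao Paulo J. Math. Sci.}, 13:283--291, 2019.
\bibitem{Lieb} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.
\bibitem{MY} D. B. Madan and M. Yor. Making Markov martingales meet marginals: with explicit constructions. \emph{Bernoulli}, 8:509--536, 2002.
\bibitem{NvH} M. Nutz and R. van Handel. Constructing sublinear expectations on path space. \emph{Stochastic Process. Appl.}, 123:3100--3121, 2013.
\bibitem{PPYZ} Z. Pei, S. Peng, X. Yue, and X. Zheng. Responsive distribution of G-normal random variables. arXiv:2604.09103, 2026.
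\bibitem{Peng} S. Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.
\bibitem{Poon} C.-C. Poon. Unique continuation for parabolic equations. \emph{Comm. Partial Differential Equations}, 21:521--539, 1996.
\bibitem{Song} Y. Song. Normal approximation by Stein's method under sublinear expectations. \emph{Stochastic Process. Appl.}, 130:2838--2850, 2020.
\bibitem{SUC} \emph{Space-like strong unique continuation for fully nonlinear parabolic equations}. Preprint, arXiv:2612.08587, 2026.
\bibitem{Strebel} K. Strebel. On the existence of extremal Teichmueller mappings. \emph{J. Analyse Math.}, 30:464--480, 1976.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\bibitem{TT} X. Tan and N. Touzi. Optimal transportation under controlled stochastic dynamics. \emph{Ann. Probab.}, 41:3201--3240, 2013.
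\bibitem{Zel} T. I. Zelenyak. Stabilization of solutions of boundary value problems for a second order parabolic equation with one space variable. \emph{Differential Equations}, 4:17--22, 1968.
\end{thebibliography}

\appendix
\section{Full Proofs}

\subsection{Proof of Lemma \ref{lem:carl}}\label{app:carl}

Let $\beta=G^{-1}$, an increasing Lipschitz function with slopes in $[2/b,2/a]$. Since $G$ is positively homogeneous, $z=e^{\lambda\theta}V$ satisfies
\begin{equation}\label{eq:z}
z_{yy}=\beta\big(z_\theta+\tfrac12yz_y-\lambda z\big).
\end{equation}

\medskip\noindent\textbf{Step 1: a multiplier for the stationary equation.}
Choose a smooth $\beta_\varepsilon$ with $\beta_\varepsilon(0)=0$, $2/b\le\beta_\varepsilon'\le2/a$ and $|\beta_\varepsilon-\beta|\le\varepsilon$. For $(y,z,p)\in\R^3$ put
\[
F(y,z,p)=\beta_\varepsilon\big(\tfrac12yp-\lambda z\big).
\]
The equation $H''(s)=F(s,H(s),H'(s))$ has a global solution with $H(y)=z$ and $H'(y)=p$, depending smoothly on $(y,z,p)$. Define
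\[
m(y,z,p)=\exp\Big(-\int_0^yF_p\big(s,H(s),H'(s)\big)\,ds\Big).
\]
Along each solution, the derivative of $m$ is $-F_pm$. Moreover $F_p(s,\cdot,\cdot)/s\in[1/b,1/a]$ for $s\ne0$. Hence
\begin{equation}\label{eq:m}
m_y+pm_z+(Fm)_p=0,\qquad e^{-y^2/(2a)}\le m\le e^{-y^2/(2b)} .
\end{equation}
These bounds do not depend on $\lambda$ or $\varepsilon$.

\medskip\noindent\textbf{Step 2: the Lyapunov functional.}
Set
\[
L(y,z,p)=\int_0^p(p-s)\,m(y,z,s)\,ds+\int_0^z(mF)(y,s,0)\,ds .
\]
Then $L_{pp}=m$ and
\begin{equation}\label{eq:EL}
L_z-L_{py}-pL_{pz}=mF .
\end{equation}
Indeed, the two sides agree at $p=0$, and their derivatives in $p$ agree by \eqref{eq:m}. Since $|F(y,s,0)|\le2\lambda|s|/a$, we also have
\begin{equation}\label{eq:Lb}
|L|\le\Big(\frac{p^2}2+\frac{\lambda z^2}a\Big)e^{-y^2/(2b)},\qquad|L_p|\le|p|\,e^{-y^2/(2b)} .
\end{equation}
For any smooth function $z(\theta,y)$ and $\zeta\in C_c^\infty(\R)$, integration by parts and \eqref{eq:EL} give
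\[
\Big[\int\zeta L(y,z,z_y)\,dy\Big]_{\theta=0}^{\theta=\Theta}
=-\int_0^\Theta\!\!\int\big[\zeta\,m\,z_\theta(z_{yy}-F)+\zeta'L_pz_\theta\big]\,dy\,d\theta ,
\]
where $m$, $F$ and $L_p$ are evaluated at $(y,z,z_y)$. Only $z,z_y,z_{yy},z_\theta$ occur here, so the identity extends to $C^{1,2}$ functions by approximation. For $z=e^{\lambda\theta}V$, the growth assumption, \eqref{eq:OU} and \eqref{eq:Lb} allow us to let $\zeta\uparrow1$.

\medskip\noindent\textbf{Step 3: the estimate.}
By \eqref{eq:z} and the lower bound on the slope of $\beta$,
\[
z_\theta(z_{yy}-F)\ge\tfrac2bz_\theta^2-\varepsilon|z_\theta| .
\]
Insert this in the identity of Step 2, and use \eqref{eq:m} and \eqref{eq:Lb}. We obtain
\[
\frac2b\int_0^\Theta\!\!\int z_\theta^2e^{-y^2/(2a)}
\le\Big(\frac12+\frac\lambda a\Big)\big(I(0)+e^{2\lambda\Theta}I(\Theta)\big)
+\varepsilon\int_0^\Theta\!\!\int|z_\theta|e^{-y^2/(2b)} .
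\]
The last integral is finite. Letting $\varepsilon\downarrow0$ proves \eqref{eq:carl}.

If $I$ decays faster than every exponential, let $\Theta\to\infty$, use $e^{2\lambda\theta}\ge1$, and divide by $\lambda^2$. This gives
\[
\int_0^\infty\!\!\int\big(V+\lambda^{-1}V_\theta\big)^2e^{-y^2/(2a)}\,dy\,d\theta\le C_{a,b}I(0)/\lambda .
\]
Letting $\lambda\to\infty$, Fatou's lemma yields $V\equiv0$. \qed

\subsection{Proof of Lemma \ref{lem:ver}}\label{app:ver}

Subtracting a constant, assume $u_0=0$. Write
\[
A_{s,t}=\int_s^t\big[G(u_{xx})-\tfrac12\alpha_ru_{xx}\big](r,X_r)\,dr\ge0 .
\]
Fix $s\in(0,1)$. By \eqref{eq:subG} and the growth assumption, a sufficiently fine partition $s=t_0<\dots<t_k=1$ satisfies
\[
E_P\Big[\sup_{t_j\le r\le t_{j+1}}|u(r,X_r)|\,\Big|\,\mathcal F_{t_j}\Big]\le Ce^{CX_{t_j}^2}.
\]
On each event $\{|X_{t_j}|\le l\}$, apply It\^o's formula on $[t_j,t_{j+1}]$, stopped at the exit from a bounded interval and shortly before time $1$. Remove the stopping by dominated convergence for $u$ and monotone convergence for $A$. With $Y_j=u(t_j,X_{t_j})$, this gives
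\[
Y_j=E_P\big[Y_{j+1}+A_{t_j,t_{j+1}}\mid\mathcal F_{t_j}\big].
\]
In particular $Y_j^-\le E_P[Y_{j+1}^-\mid\mathcal F_{t_j}]$. Since $Y_k^-=\phi^-(X_1)$ is integrable, so is every $Y_j^-$. The tower property therefore applies, and
\begin{equation}\label{eq:cond}
u(s,X_s)=E_P\big[\phi(X_1)+A_{s,1}\mid\mathcal F_s\big].
\end{equation}

Fix $s_0\in(0,1)$ and $l>0$. The variable $\xi=\min\{\phi(X_1)+A_{s_0,1},\,l\}$ is integrable. For $s<s_0$ put $B_s=\{|X_s|\le R\sqrt s\}$, so that $P(B_s^c)\le b/R^2$. By \eqref{eq:cond},
\[
E_P[\xi]\le\sup_{|x|\le R\sqrt s}u^+(s,x)+\sup\big\{E_P[|\xi|1_B]:P(B)\le b/R^2\big\}.
\]
Let $s\downarrow0$ and then $R\to\infty$. By \eqref{eq:start}, $E_P[\xi]\le0$. Monotone convergence as $l\uparrow\infty$ and $s_0\downarrow0$ proves \eqref{eq:ver}. \qed

\subsection{Proof of Proposition \ref{prop:exist}}\label{app:exist}

Let $G_n$ and $\EE_n$ correspond to $[a_n,b_n]$. We discard finitely many indices and pass to subsequences without comment. All constants are independent of $n$. Fix $c$ and $c'$ with
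\[
a<c<c'<\tau_- .
\]

\medskip\noindent\textbf{Step 1: normalization.}
The measure $\mu_n$ is a centered law with density $f_n=f+\varepsilon_n\eta''>0$. Its Stein kernel is determined by $\tau_nf_n=\tau f+\varepsilon_n(\eta-x\eta')$. Thus $\mu_n$ satisfies Assumption \ref{ass:reg}, and $f_n/f\to1$ and $\tau_n\to\tau$ uniformly. Lemma \ref{lem:sep} gives $\psi_n$ with
\begin{equation}\label{eq:sepn}
\EE_n[\psi_n(X)]<\mu_n(\psi_n),\qquad\int\big[G_n(\psi_n'')-\tfrac12\tau_n\psi_n''\big]f_n\,dx<0 .
\end{equation}
In particular $\psi_n''\not\equiv0$. Both inequalities are preserved if we add an affine function or multiply by a positive number. We may therefore assume
\begin{equation}\label{eq:norm}
\psi_n(0)=\psi_n'(0)=0,\qquad\int|\psi_n''|f\,dx=1 .
\end{equation}
Each $\psi_n$ is now the sum of a function in $C_b^2$ and an affine function.

\medskip\noindent\textbf{Step 2: convergence of the measurements.}
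By \eqref{eq:norm}, $|\psi_n'(x)|\le\sup_{|y|\le|x|}1/f(y)$. Applying \eqref{eq:flow} with a constant between $c'$ and $\tau_-$, we get
\begin{equation}\label{eq:psib}
|\psi_n(x)|+|\psi_n'(x)|\le Ce^{x^2/(2c')} .
\end{equation}
Hence $\psi_n\to\phi$ locally uniformly. The measures $\psi_n''\,dx$ have locally bounded total variation, so they converge to $\phi''$ against functions in $C_c(\R)$. Thus $\phi''$ is a signed Radon measure with $\int f\,d|\phi''|\le1$, and $\phi$ is a difference of convex functions.

Fubini's theorem on each half-line and \eqref{eq:tau} show that $\int|x||g|f\le\int|g'|\tau f$ for every $g\in C^1$ with $g(0)=0$. Apply this first to $\psi_n'$ and then to $\psi_n$:
\[
\int|x||\psi_n'|f\le C,\qquad
\int|x||\psi_n|f\le C\int|\psi_n'|f\le C\Big(\sup_{[-1,1]}|\psi_n'|+\int|x||\psi_n'|f\Big)\le C .
\]
So the tails of $\psi_n$ are uniformly small in $L^1(\mu)$. Therefore $\psi_n\to\phi$ in $L^1(\mu)$, and
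\begin{equation}\label{eq:mulim}
\mu_n(\psi_n)\to\mu(\phi).
\end{equation}

\medskip\noindent\textbf{Step 3: the limit is not affine.}
Choose $\delta>0$ with $a+2\delta<\tau_-\le\tau_+<b-2\delta$. Let $\tilde\tau$ be the truncation of $\tau$ to $[a+2\delta,b-2\delta]$. Then $(\tau-\tilde\tau)f\in C_c(\R)$, and $G(r)-\frac12\tilde\tau r\ge\delta|r|$ for all $r$. By \eqref{eq:sepn} and \eqref{eq:norm},
\[
o(1)\ge\int\big[G(\psi_n'')-\tfrac12\tau\psi_n''\big]f\,dx\ge\delta-\frac12\int(\tau-\tilde\tau)f\,\psi_n''\,dx .
\]
In the limit, $\int(\tau-\tilde\tau)f\,d\phi''\ge2\delta$. Hence $\phi''\ne0$.

\medskip\noindent\textbf{Step 4: bounds for the solutions.}
Let $u_n(t,x)=\EE_n[\psi_n(x+\sqrt{1-t}\,X)]$, with self-similar form $U_n$. Since $c'<b$, the bound \eqref{eq:psib} alone does not control $u_n$ from above on the whole time interval. We combine a pointwise lower bound with an integral upper bound.

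The constant variance $c$ is admissible. By \eqref{eq:psib} and a Gaussian integral,
\[
u_n(t,x)\ge-C\exp\Big(\frac{x^2}{2(c'-c(1-t))}\Big).
\]
Since $c'-c(1-t)\ge c't$, it follows that
\begin{equation}\label{eq:low}
U_n(\theta,y)\ge-Ce^{y^2/(2c')} .
\end{equation}
The right side is integrable for $\gamma=\cN(0,c)$. Formula \eqref{eq:gprime}, applied to $\gamma$, gives
\[
\frac d{d\theta}\gamma\big(U_n(\theta,\cdot)\big)
=\gamma\big(G_n(U_{n,yy})-\tfrac c2U_{n,yy}\big)\ge\delta'\gamma\big(|U_{n,yy}|\big)
\]
for some $\delta'>0$. Thus $\gamma(U_n(\theta,\cdot))$ increases to $u_n(0,0)$, which is less than $\mu_n(\psi_n)$ by \eqref{eq:sepn}. Together with \eqref{eq:mulim} and \eqref{eq:low}, this yields
\begin{equation}\label{eq:L1}
\gamma\big(U_n(\theta,\cdot)\big)\le\mu_n(\psi_n),\qquad
\gamma\big(|U_n(\theta,\cdot)|\big)\le C,\qquad
\int_0^\infty\gamma\big(|U_{n,yy}(\theta,\cdot)|\big)\,d\theta\le C .
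\end{equation}

By \eqref{eq:psib}, $|\psi_n(x+\xi)-\psi_n(x)|\le C|\xi|e^{(x^2+\xi^2)/c'}$. In view of \eqref{eq:subG}, there is $\delta_0\in(0,1)$ such that
\begin{equation}\label{eq:term}
|u_n(t,x)-\psi_n(x)|\le C\sqrt{1-t}\,e^{x^2/c'}\qquad\text{for }1-\delta_0\le t\le1 .
\end{equation}
For $0<t\le1-\delta_0$, take $r=\sqrt{\delta_0t}$. The cylinder $Q_r(t,x)$ lies in $(0,1)\times\R$. At each of its points $(s,x')$, the density of $\cN(0,cs)$ at $x'$ is at least $C^{-1}t^{-1/2}e^{-x^2/(ct)}$. The second bound in \eqref{eq:L1} says that $|u_n(s,\cdot)|$ has integral at most $C$ under $\cN(0,cs)$. Hence \eqref{eq:locmax} gives
\begin{equation}\label{eq:growth}
|u_n(t,x)|\le Ce^{x^2/(ct)} .
\end{equation}
By \eqref{eq:psib} and \eqref{eq:term}, this holds on all of $(0,1]\times\R$.

By \eqref{eq:int}, $u_n$ converges in $C^{1,2}_{\rm loc}((0,1)\times\R)$ to a solution $u$ of \eqref{eq:G} that satisfies \eqref{eq:growth}. By \eqref{eq:term}, $u$ is continuous up to $t=1$, with $u(1,\cdot)=\phi$. Its self-similar form $U$ satisfies \eqref{eq:low}. Fatou's lemma, \eqref{eq:mulim} and \eqref{eq:L1} give
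\begin{equation}\label{eq:Ulim}
\gamma\big(U(\theta,\cdot)\big)\le\mu(\phi),\qquad\int_0^\infty\gamma\big(|U_{yy}(\theta,\cdot)|\big)\,d\theta<\infty .
\end{equation}

\medskip\noindent\textbf{Step 5: behavior at the starting point.}
Let $t_k\downarrow0$. The solutions $u(t_kt,\sqrt{t_k}\,x)$ satisfy \eqref{eq:growth} for $0<t\le1/t_k$. A subsequence therefore converges in $C^{1,2}_{\rm loc}((0,\infty)\times\R)$ to a solution $\bar u$ satisfying the same bound for all $t>0$. In self-similar variables this rescaling is a shift of $\theta$ by $\log(1/t_k)$. The second bound in \eqref{eq:Ulim} thus forces $\bar u_{xx}=0$. Then $\bar u_t=0$, so $\bar u=A+Bx$ for constants $A$ and $B$. Since $|\bar u(t,\sqrt t)|\le C$ for all $t>0$, we have $B=0$.

Along this subsequence, $y\mapsto u(t_k,\sqrt{t_k}\,y)$ converges locally uniformly to $A$. By \eqref{eq:low}, \eqref{eq:Ulim} and Fatou's lemma, $A\le\mu(\phi)$. The sequence $t_k$ was arbitrary, so \eqref{eq:start} holds with $u_0=\mu(\phi)$. \qed

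\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

We compare with the linear interpolation of the marginals, as is done for integral costs in \cite{HT}. Put
\[
q(t,x)=(1-t)f_0(x)+tf_1(x),\qquad\rho=2D/q .
\]
The ratio $q/f_1$ and the function $\rho$ are continuous and lie between positive constants on $[0,1]\times\R$. As $|x|\to\infty$, $\rho\to v$ uniformly in $t$. Also $1/f_1\le Ce^{C|x|}$.

\medskip\noindent\textbf{Step 1: separation.}
Fix $[a,b]$. The laws of martingales with $X_0\sim\mu_0$ and $a\le\alpha\le b$ form a convex weakly compact set, as in (P1). Let $u$ be the solution with terminal value $\chi\in C_c^\infty(\R)$. Comparison with translates of $u$ in $x$ and $t$ shows that $u_x$ and $u_t$ are bounded, and hence so is $u_{xx}$. By It\^o's formula and (P4), the largest value of $E[\chi(X_1)]$ over this set is $\mu_0(u(0,\cdot))$. Since $\partial_tq=D''$, differentiating $\int uq\,dx$ in time gives
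\begin{equation}\label{eq:dual2}
\mu_0\big(u(0,\cdot)\big)-\mu_1(\chi)=\int_0^1\!\!\int\big[G(u_{xx})-\tfrac12\rho u_{xx}\big]q\,dx\,dt .
\end{equation}
By the Hahn--Banach theorem, $\mu_1$ is a terminal law if and only if \eqref{eq:dual2} is nonnegative for every $\chi$. This is the case when $a\le\rho\le b$. By compactness, $\mathcal D_v$ has a finite minimum $\log K$. If $K=1$, L\'evy's characterization gives uniqueness.

Assume $K>1$ and put $[a,b]=[v/K,vK]$. Take $1<K_n<K$ with $K_n\to K$, and let $G_n$ correspond to $[v/K_n,vK_n]$. There are solutions $u_n$ for $G_n$ that make \eqref{eq:dual2} negative. After multiplying by a positive number and adding an affine function,
\[
\int_0^1\!\!\int|u_{n,xx}|\,q\,dx\,dt=1,\qquad u_n(0,0)=u_{n,x}(0,0)=0 .
\]

\medskip\noindent\textbf{Step 2: a non-affine limit.}
Apply \eqref{eq:locmax} to the difference quotients of $u_n$ in time. Since $|u_{n,t}|$ and $|u_{n,xx}|$ are comparable, we obtain
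\begin{equation}\label{eq:mean}
|u_{n,xx}(t,x)|\le Cr^{-3}\iint_{Q_r(t,x)}|u_{n,xx}|,\qquad r^2=\frac{1-t}2,\quad0\le t<1 .
\end{equation}
Hence $|u_{n,xx}|\le C(1-t)^{-3/2}e^{C|x|}$. By \eqref{eq:int}, a subsequence converges in $C^{1,2}_{\rm loc}([0,1)\times\R)$ to a solution $u$ of \eqref{eq:G} with the growth required in Theorem \ref{thm:uc}.

Choose $\delta>0$ with $a+2\delta<v<b-2\delta$, and let $\tilde\rho$ be the truncation of $\rho$ to $[a+2\delta,b-2\delta]$. The function $g_0=(\rho-\tilde\rho)q$ is continuous with compact support in $[0,1]\times\R$. As in Step 3 of Appendix \ref{app:exist},
\begin{equation}\label{eq:nontriv}
\liminf_n\int_0^1\!\!\int g_0\,u_{n,xx}\,dx\,dt\ge2\delta .
\end{equation}
Suppose that $u_{xx}\equiv0$. For smooth $g$ with compact support in $[0,1]\times\R$, the function $j_n(t)=\int g\,u_{n,xx}\,dx$ then tends to zero for each $t\in[0,1)$. Its derivative
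\[
j_n'(t)=\int\big(g_t\,u_{n,xx}+g_{xx}\,u_{n,t}\big)\,dx
\]
is bounded in $L^1(0,1)$. So $j_n$ is uniformly bounded, and $\int_0^1j_n\,dt\to0$. Approximating $g_0$ uniformly by such functions with a common compact support contradicts \eqref{eq:nontriv}. Thus $u$ is not affine, and $\{u_{xx}=0\}$ is null by Theorem \ref{thm:uc}.

\medskip\noindent\textbf{Step 3: identification of the minimizer.}
Let $P$ be any minimizer, and take $r$ as in \eqref{eq:mean}. The conditional Chebyshev inequality and the assumption on $f_1$ give
\[
P(|X_t-y|\le r)\le2P\big(|X_1-y|\le r+\sqrt{2b(1-t)}\big)\le Crf_1(y).
\]
Put $N_n(s)=\int|u_{n,xx}(s,y)|f_1(y)\,dy$. By \eqref{eq:mean} and Fubini's theorem,
\[
E_P\int_0^1|u_{n,xx}(t,X_t)|\,dt\le C\int_0^1\frac1{1-t}\int_t^{(1+t)/2}N_n(s)\,ds\,dt
\le C\log2\int_0^1N_n(s)\,ds\le C .
\]
By It\^o's formula and the choice of $u_n$,
\[
E_P\int_0^1\big[G_n(u_{n,xx})-\tfrac12\alpha_tu_{n,xx}\big](t,X_t)\,dt
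=\mu_0\big(u_n(0,\cdot)\big)-\mu_1\big(u_n(1,\cdot)\big)<0 .
\]
By the preceding bound, replacing $G_n$ by $G$ changes the left side by $o(1)$. The integrand then becomes nonnegative, and Fatou's lemma gives
\[
E_P\int_0^1\big[G(u_{xx})-\tfrac12\alpha_tu_{xx}\big](t,X_t)\,dt=0 .
\]
Since $\{u_{xx}=0\}$ is null, (P4) shows that $\alpha_t=\sigma^*(t,X_t)^2$ almost everywhere. The function $u$ does not depend on $P$. Hence $P$ is the law of the unique weak solution of \eqref{eq:SDE} with initial law $\mu_0$. \qed

\end{document}
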